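# Off-Policy Evaluation for Large Action Spaces via Imperfect Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Action embeddings make off-policy evaluation (OPE) feasible with many actions, provided that they carry the entire effect of the action on the reward. When they do not, the marginalized inverse propensity score (MIPS) estimator has a bias that does not shrink with the sample size $n$. We determine how much such an imperfect embedding is worth. Suppose that it explains a fixed fraction of the action's effect in every contrast between groups of contexts, and that the target policy spreads its choices over the action set $\mathcal A$. We show that the minimax mean squared error is then of order $|\mathcal A|^{2/3}/n$, compared with $1/n$ for a perfect embedding and $|\mathcal A|/n$ for none. The rate is attained by a new estimator that learns the bias of MIPS by instrumental-variable regression and removes it. This estimator is consistent even when almost no action has been logged, and it needs no model of how rewards depend on contexts. Our upper and lower bounds agree up to universal constants in all parameters. No estimator that only reweights the observed rewards can attain this rate.

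## 1 Introduction

OPE estimates the value of a new policy from data logged by an old one. Without further structure, inverse propensity score (IPS) weighting is minimax optimal (Wang et al., 2017), and its mean squared error (MSE) can be of order $|\mathcal A|/n$. Saito & Joachims (2022) removed the dependence on $|\mathcal A|$ by weighting *action embeddings*, such as product categories, instead of actions. Their MIPS estimator is unbiased if the action has *no direct effect* on the reward given the embedding.

Genres and categories rarely meet this condition. Saito and Joachims characterized the resulting bias and proposed to trade it against variance. They also asked whether better embeddings could be learned from the logs. Later work models the direct effect by regression, smooths over similar actions, or fits new embeddings (Appendix A). A basic question has remained open: **when an embedding is informative but not sufficient, can its bias be removed at a lower cost than that of IPS, and what is the lowest possible cost?**

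There is reason to expect a negative answer. The direct effect differs from action to action, and when $n\ll|\mathcal A|$ most actions never appear in the logs. We show that the answer is nevertheless positive. We replace the no direct effect condition by *partial mediation*, which allows the direct effect to be up to $\gamma$ times the mediated effect. For an embedding of fixed dimension and a target policy that spreads its choices, the minimax rates are as follows, each capped at a constant.

| The embedding explains | Minimax MSE | Attained by |
|---|---|---|
| the whole effect ($\gamma=0$) | $1/n$ | MIPS |
| a fixed fraction ($0<\gamma<\infty$) | $\lvert\mathcal A\rvert^{2/3}/n$ | Instrumented MIPS (this paper) |
| possibly none of it | $\lvert\mathcal A\rvert/n$ | IPS |

Theorem 4.1 gives the full rate, with sharp dependence on $\gamma$, on the embedding dimension and on the overlap between the policies. We also show that the new estimator tolerates violations of partial mediation (Theorem 3.3). Its error loses all dependence on $|\mathcal A|$ once the signal is strong enough (Theorem 3.4). In contrast, reweighting estimators cannot improve on the better of IPS and MIPS in the worst case (Proposition 4.2).

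## 2 Off-Policy Evaluation

We observe $n$ independent triples $(x_i,a_i,r_i)$. The context $x$ is drawn from a distribution $p$ on an arbitrary space. The action $a$ is drawn from a logging policy $\pi_0(\cdot|x)$ on a finite set $\mathcal A$. The reward $r\in[0,1]$ has conditional mean $q(x,a)$. The goal is to estimate the value of a target policy $\pi$,
$$V(\pi)=\mathbb E_x\sum_a\pi(a|x)\,q(x,a).$$
Both policies are known, while $p$ and $q$ are not.

Fix a reference distribution $\mu$ on $\mathcal A$ with full support. We describe the overlap between the policies by three known numbers $\Lambda,S,\kappa$ such that, for all $x$ and $a$,
$$\mu(a)\le\Lambda\,\pi_0(a|x),\qquad \mathbb E_x\sum_b\frac{\pi(b|x)^2}{\mu(b)}\le S,\qquad \mathbb E_x\,\pi(a|x)\le\kappa\,\mu(a).\tag{1}$$
If logging ignores the context, we can take $\mu=\pi_0$ and $\Lambda=1$. If it explores uniformly with probability $\epsilon_0$, we can take $\mu$ uniform and $\Lambda=1/\epsilon_0$. For uniform $\mu$ we can always take $S=|\mathcal A|$. The number $\kappa$ bounds the *aggregate* exposure of each action. A deterministic policy that gives different items to different users can therefore have $S=|\mathcal A|$ and $\kappa=O(1)$.

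The embedding is a known map $v:\mathcal A\to\mathbb R^K$. After a linear change of coordinates, we may assume $\mathbb E_\mu[vv^\top]=I$. We call $(p,\pi_0,\pi,\mu,v)$ a *design* with parameters $(\Lambda,S,\kappa,K)$. With $\tilde r_i=r_i\mu(a_i)/\pi_0(a_i|x_i)$, the two baseline estimators are
$$\hat V_{\rm IPS}=\frac1n\sum_i\frac{\pi(a_i|x_i)}{\mu(a_i)}\,\tilde r_i,\qquad \hat V_{\rm MIPS}=\frac1n\sum_i\tilde r_i\,v(a_i)^\top\sum_a\pi(a|x_i)v(a).$$
If $v$ consists of rescaled category indicators and $\pi_0=\mu$, the second is exactly the estimator of Saito & Joachims (2022).

Throughout, $\lesssim$ hides a universal constant. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 The Instrumented MIPS Estimator

Let $P$ be the orthogonal projection in $L^2(\mu)$ onto the span of the coordinates of $v$. For categories, $P$ averages within each category. For a bounded function $h$ of the context, possibly taking both signs, define the reward profile
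$$q_h(a)=\mathbb E_x[h(x)q(x,a)].$$
For example, $q_h$ may be the difference between the average rewards of two groups of users. Its mediated part is $Pq_h$, and its direct part is $(I-P)q_h$.

**Assumption 3.1** (Partial Mediation). For every bounded measurable $h$,
$$\|(I-P)q_h\|_{L^2(\mu)}\le\gamma\,\|Pq_h\|_{L^2(\mu)}.$$

For categories, $\gamma=0$ says that the action has no direct effect on the expected reward. In general, the embedding need only explain a fraction $1/(1+\gamma^2)$ of the squared norm of each profile.

The assumption holds whenever the observed embedding is correlated with a perfect but unobserved one. Suppose that $q(x,a)=f(x)^\top g(a)$ with $f$ bounded and both $f$ and $g$ unknown. Suppose also that $\|P(z^\top g)\|_{L^2(\mu)}\ge\rho\|z^\top g\|_{L^2(\mu)}$ for all $z$. Every $q_h$ has the form $z^\top g$, so Assumption 3.1 holds with $\gamma^2=\rho^{-2}-1$. Conversely, the assumption makes $P$ injective on the space of profiles, which therefore has dimension at most $K$.

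As a toy example, take uniform logging and ten genres of equal size. A user's reward is 1 on her favorite genre and 0 elsewhere. In each genre, half of the items are labeled correctly, and the other half are spread evenly over all ten labels. The target policy always picks an item of the favorite genre, with equal exposure across items, so $V(\pi)=1$. MIPS with the recorded labels converges to $0.325$. Yet Assumption 3.1 holds with $\rho=1/2$ and $\gamma^2=3$.

To derive the estimator, we write the policy value as a trace. Define vectors $\alpha(x),\beta(a)\in\mathbb R^{\mathcal A}$ by
$$\alpha_b(x)=\frac{\pi(b|x)}{\sqrt{\mu(b)}},\qquad \beta_b(a)=\frac{\mathbb 1\{a=b\}}{\sqrt{\mu(b)}}.$$
Let $U\in\mathbb R^{\mathcal A\times K}$ have rows $\sqrt{\mu(a)}\,v(a)^\top$. Its columns are orthonormal. Identifying a function $g$ with the vector $(\sqrt{\mu(a)}\,g(a))_a$, we have $P=UU^\top$. Put
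$$M=\mathbb E[\tilde r\,\alpha(x)\beta(a)^\top],\qquad Y=MU,\qquad N=M(I-P).$$

**Proposition 3.2.** *We have $V(\pi)=\operatorname{tr}(U^\top Y)+\operatorname{tr}N$ and $\mathbb E\hat V_{\rm MIPS}=\operatorname{tr}(U^\top Y)$. Under Assumption 3.1, $N=YL^\top$ for some $L\in\mathbb R^{\mathcal A\times K}$ with $\|L\|\le\gamma$.* See Appendix B.1 for the proof.

The matrix $L$ is the missing part of the embedding. It cannot be recovered when $n\ll|\mathcal A|$, but we need only the scalar $\operatorname{tr}(L^\top Y)$. The relation $N=YL^\top$ is a linear regression whose regressors $Y$ are observed with heavy noise. An independent estimate of $Y$ can therefore serve as an instrument.

Let $n\ge20$ and $n_0=\lfloor n/20\rfloor$, and define the noise levels
$$\nu^2=\Lambda\kappa/n_0,\qquad \tau^2=\Lambda S/n_0.$$
Split the data into five blocks, each made of four folds of size $n_0$. Within a block, let $\hat M_j$ be the average of $\tilde r_i\alpha(x_i)\beta(a_i)^\top$ over fold $j$, and let $\hat Y_j=\hat M_jU$. Given a threshold $\eta>0$, compute the following.

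1. **Instrument.** Set $\Gamma=(\hat Y_1^\top\hat Y_1+\tau^2I)^{1/2}$ and $Q=\hat Y_1\Gamma^{-1}$.
2. **First stage.** Set $\hat H=Q^\top\hat Y_2$. Set its singular values that are at most $\eta$ to zero, and let $R$ be the pseudoinverse of the result.
3. **Learned embedding.** Set $\hat L^\top=RQ^\top\hat M_4(I-P)$.
4. **Evaluation.** Set $\hat V=\operatorname{tr}\big((U+\hat L)^\top\hat Y_3\big)$.

The *Instrumented MIPS* estimator $\hat V_{\rm IMIPS}$ is the median of the five block estimates $\hat V$. Setting $\hat L=0$ in Step 4 recovers MIPS on fold 3. No $|\mathcal A|\times|\mathcal A|$ matrix has to be formed. For a deterministic target policy and $n\ge K$, the cost is $O(nK^2)$ given $v$.

### 3.1 Theoretical Analysis

Our first theorem bounds the MSE without any lower bound on the strength of the instrument.

**Theorem 3.3** (MSE of IMIPS). *Suppose that $\sup|q-q_0|\le\varepsilon$ for some bounded measurable $q_0$ satisfying Assumption 3.1. For every $\eta\in[\sqrt K\nu,\tau]$,*
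$$\mathrm{MSE}(\hat V_{\rm IMIPS})\lesssim\frac{K\nu^2\tau^2}{\eta^2}+\gamma^2K^2\tau\eta+(1+\gamma)^2K^2\kappa\,\varepsilon^2.\tag{2}$$
*If $S\ge\kappa\max\{K,\gamma^4K^5\}$, then $\eta_*=\min\{\tau,(\nu^2\tau/(\gamma^2K))^{1/3}\}$ lies in this interval and gives*
$$\mathrm{MSE}(\hat V_{\rm IMIPS})\lesssim\frac\Lambda n\Big(\kappa K+\gamma^{4/3}K^{5/3}\kappa^{1/3}S^{2/3}\Big)+(1+\gamma)^2K^2\kappa\,\varepsilon^2.\tag{3}$$
See Appendix B.2 for the proof.

The three terms in (2) have different sources. The first is the variance from inverting a weak first stage. The second is the bias from directions discarded by the threshold, which must have small mediated effects and hence small direct effects. The third is the price of violating Assumption 3.1. It does not grow with $|\mathcal A|$, and the estimator does not need to know $\varepsilon$. When the condition on $S$ fails, the IPS bound $\Lambda S/n$ is already smaller than (3).

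The exponent $2/3$ has a simple explanation for a deterministic target policy. The main part of the correction sums over triples of observations $(i,j,l)$ with two coincidences. The target policy chooses the same action at $x_i$ and $x_j$, and the logged action $a_j$ is its choice at $x_l$. There are about $n^3/|\mathcal A|^2$ such triples, so they appear once $n\gg|\mathcal A|^{2/3}$.

With a stronger signal, the same estimator does better.

**Theorem 3.4** (Adaptation to Signal Strength). *Suppose that Assumption 3.1 holds and that every nonzero singular value of $Y$ is at least $\sigma$. If $10K\nu\le\eta\le\tau$ and $\sigma^2\ge10^4K\tau\eta$, then with probability at least $0.99$,*
$$|\hat V_{\rm IMIPS}-V(\pi)|\lesssim(1+\gamma)K^2\nu\,(1+\tau/\sigma)^2.$$
See Appendix B.3 for the proof.

For fixed $K,\gamma,\kappa,\Lambda$ and large $S$, the threshold $\eta_*$ meets these conditions once $n\sigma^2$ exceeds a constant multiple of $S^{2/3}$. When $n\sigma^2\ge S$, the error is $O(n^{-1/2})$ with no dependence on the number of actions. This is the order that MIPS attains with a perfect embedding.

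### 3.2 Choosing the Threshold

The threshold depends on neither $\sigma$ nor $\varepsilon$, and $\gamma$ need not be known either. Suppose that $S\ge\kappa K^5$ and that $\eta_*$ is computed as if $\gamma=1$. Then (2) gives (3) with $1+\gamma^2$ in place of $\gamma^{4/3}$. The dependence on $S$ and $n$ is unchanged.

## 4 Minimax Optimality

We now show that these bounds cannot be improved. Define
$$\Psi=\min\left\{1,\ \ \frac{\Lambda S}{n},\ \ \frac{\Lambda\kappa K}{n}+\min\Big(\gamma^2\kappa K,\ \frac{\Lambda\,\gamma^{4/3}K^{5/3}\kappa^{1/3}S^{2/3}}{n}\Big)\right\}.$$

**Theorem 4.1** (Minimax Rate).

*(a) For every design with parameters $(\Lambda,S,\kappa,K)$, one of $1/2$, $\hat V_{\rm IPS}$, $\hat V_{\rm MIPS}$ and $\hat V_{\rm IMIPS}$ has MSE $\lesssim\Psi$ for all rewards satisfying Assumption 3.1. The choice depends only on $n$, $\gamma$ and these parameters.*

*(b) Let $\Lambda\ge1$, $\kappa\ge3$, $K\ge3$ and $S\ge\kappa K$. There is a design with these parameters, a categorical embedding and a deterministic target policy such that, for all $n\ge1$ and $\gamma\ge0$,*
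$$\inf_{\hat V}\ \sup_q\ \mathrm{MSE}(\hat V)\gtrsim\Psi.$$
*The supremum is over Bernoulli rewards satisfying Assumption 3.1, and the estimator may know $p$.* See Appendix B.4 for the proof.

For $\Lambda=1$, $\kappa=3$ and $S=|\mathcal A|$, with $K$ and $\gamma$ fixed, this gives the table in Section 1. The lower bound already holds under uniform logging.

**Can a better choice of weights attain this rate?** Call an estimator *linear* if it equals $w_0+\sum_iw_ir_i$, where the weights may depend on all logged contexts and actions but not on the rewards. This class contains IPS, its clipped and self-normalized forms, and MIPS with true or estimated marginal weights. It also contains doubly robust estimators with a fixed reward model.

**Proposition 4.2.** *In the design of Theorem 4.1(b), every linear estimator has worst-case MSE*
$$\gtrsim\min\{1,\ \Lambda S/n,\ \Lambda\kappa K/n+\gamma^2\kappa K\}.$$
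See Appendix B.5 for the proof.

The last two entries are the worst-case bounds for IPS and MIPS. In the setting of the table, linear estimators are therefore worse than IMIPS by a factor of order $|\mathcal A|^{1/3}$ whenever $n\ge|\mathcal A|$.

**Can the embedding be learned from scratch?** Not in the worst case. As $\gamma\to\infty$, the rate $\Psi$ becomes the IPS rate $\min\{1,\Lambda S/n\}$. For $K=3$, the hard reward functions depend on the action only through a hidden label with four values. Knowing that a perfect four-category embedding exists thus gives no worst-case gain over IPS. An observed embedding that is correlated with it does.

**Must Assumption 3.1 cover contrasts?** Yes. If it is required only for $h\ge0$, then the IPS rate is again optimal in the design above for every $\gamma\ge S^{-1/2}$ (Appendix B.5).

## 5 Conclusion and Future Work

An embedding does not have to be sufficient to reduce the cost of OPE by a power of the number of actions. Under partial mediation, the bias of MIPS can be estimated without learning the direct effect of any single action, and the optimal cost is $|\mathcal A|^{2/3}/n$.

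The results have several limits. The logging policy must cover a fixed reference distribution, so unsupported actions are excluded. The gain requires $\kappa\ll S$, so it vanishes when the target policy concentrates on a few actions. We do not give a test of Assumption 3.1, and we report no experiments. Natural next steps are to handle deficient support, to find the optimal rate for each individual design, and to extend the correction to policy learning.

## Appendix A. Related Work

**OPE with Action Embeddings.** The starting point of this work is the MIPS estimator and bias analysis of Saito & Joachims (2022). OffCEM (Saito et al., 2023) allows direct effects. It is unbiased when a regression model correctly gives the reward differences within each cluster, and we assume no such model. Policy convolution (Sachdeva et al., 2024) trades bias for variance by smoothing the policies. Cief et al. (2024) and Chandak et al. (2025) learn embeddings from the logs. Betlei (2026) reports that estimating the bias of a coarse embedding is the main obstacle to choosing its resolution in practice. To our knowledge, no earlier result gives the minimax rate under partial mediation, or consistency in this model with $n=o(|\mathcal A|)$.

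**Low-Rank Rewards and Side Information.** Jedra et al. (2024) evaluate policies for a low-rank reward matrix with finitely many contexts and no embedding. In homogeneous problems they need about $(|\mathcal X|+|\mathcal A|)/\epsilon^2$ samples for accuracy $\epsilon$, which is nearly minimax optimal in their model. With an imperfect embedding, we need $O(|\mathcal A|^{2/3}/\epsilon^2)$ samples for arbitrary contexts. Matrix completion with inexact side information (Chiang et al., 2015; Yang & Ma, 2026; Agarwal et al., 2026) aims to recover the matrix itself. Our estimator works at sample sizes where recovery is impossible.

**Instruments and Sublinear Estimation.** Several ideas are borrowed. Fitting the stages on separate samples comes from split-sample instrumental variables (Angrist & Krueger, 1995). Using a proxy under a rank condition is familiar from proximal causal inference (Miao et al., 2018). The underlying algebra is that of pseudoskeleton approximation (Goreinov et al., 1997). Products of independent observations have been used to estimate functionals of objects that cannot be learned (Kong & Valiant, 2018; Khetan & Oh, 2019; Kong et al., 2020). Our lower bound is a conditional form of the second-moment method (Ingster & Suslina, 2003). Proposition 4.2 uses the classical fact that linear estimators are no better on a class than on its convex hull (Cai & Low, 2004).

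## Appendix B. Proofs

### B.1 Proof of Proposition 3.2 and Moment Bounds

For a bounded function $f(x,a)$, define the matrix
$$M[f]_{ab}=\sqrt{\mu(b)}\;\mathbb E_x[\alpha_a(x)f(x,b)].$$
Taking the expectation over the logged action gives $M=M[q]$. Hence
$$V(\pi)=\operatorname{tr}M=\operatorname{tr}(MP)+\operatorname{tr}N,\qquad \operatorname{tr}(MP)=\operatorname{tr}(U^\top Y).$$
Since $U^\top\beta(a)=v(a)$ and $U^\top\alpha(x)=\sum_a\pi(a|x)v(a)$, we also have $\mathbb E\hat V_{\rm MIPS}=\operatorname{tr}(U^\top Y)$.

For $z\in\mathbb R^{\mathcal A}$, the vector $M^\top z$ represents $q_h$ with $h=z^\top\alpha$. Assumption 3.1 therefore gives $\|N^\top z\|\le\gamma\|Y^\top z\|$. So $L(Y^\top z):=N^\top z$ defines a linear map of norm at most $\gamma$ on the range of $Y^\top$. Extend it by zero on the orthogonal complement. ∎

Let $\Omega=\mathbb E_x[\alpha\alpha^\top]$. By (1), $\operatorname{tr}\Omega\le S$. By Jensen's inequality and (1),
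$$z^\top\Omega z\le\mathbb E_x\sum_a\pi(a|x)\frac{z_a^2}{\mu(a)}\le\kappa\|z\|^2.$$
By Cauchy–Schwarz, column $b$ of $M[f]$ then has squared norm at most $\mu(b)\kappa\sup f^2$. Thus
$$\|M[f]\|_F\le\sqrt\kappa\,\sup|f|,\qquad|\operatorname{tr}M[f]|\le\sup|f|.\tag{4}$$

**Lemma B.1.** *Let $\Xi_j=\hat M_j-M$. For matrices $B,B'$ of compatible sizes that are independent of fold $j$, conditionally on them,*
$$\mathbb E[\operatorname{tr}(B\Xi_j)^2]\le\nu^2\|B\|_F^2,\qquad \mathbb E\|B^\top\Xi_jB'\|_F^2\le\nu^2\|B\|_F^2\|B'\|_F^2,\qquad \mathbb E\|\Xi_jB'\|_F^2\le\tau^2\|B'\|_F^2.$$

*Proof.* For $\phi\ge0$, (1) gives $\mathbb E[\tilde r^2\phi(x,a)]\le\Lambda\,\mathbb E_x\sum_a\mu(a)\phi(x,a)$. Also, $\sum_a\mu(a)\beta(a)\beta(a)^\top=I$. Therefore
$$\mathbb E(\tilde r\beta^\top B\alpha)^2\le\Lambda\operatorname{tr}(B\Omega B^\top),\qquad \mathbb E\|\tilde rB^\top\alpha\beta^\top B'\|_F^2\le\Lambda\operatorname{tr}(B^\top\Omega B)\|B'\|_F^2.$$
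Centering and averaging over $n_0$ observations gives these bounds divided by $n_0$. The first two claims follow from $\|\Omega\|\le\kappa$. The third follows by taking $B=I$ and using $\operatorname{tr}\Omega\le S$. ∎

### B.2 Proof of Theorem 3.3

We first analyze one block. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and put $\lambda=\tau\eta$. We repeatedly use
$$\sqrt K\nu\le\eta\le\sqrt\lambda\le\tau.$$
Define
$$H=Q^\top Y,\qquad F=\hat H-H=Q^\top\Xi_2U,\qquad X_0=R\hat H-I.$$
Since $\|Q\|\le1$ and $Q$ has $K$ columns, Lemma B.1 gives $\mathbb E\|F\|_F^2\le K^2\nu^2\le K\eta^2$.

The matrix $-X_0$ projects onto the right singular vectors of $\hat H$ with singular value at most $\eta$. Hence both $X=X_0$ and $X=\eta R$ satisfy
$$\|X\|\le1,\qquad\|\hat HX\|\le\eta.\tag{5}$$

The key lemma shows that a direction which looks weak to the instrument is weak for $Y$ itself.

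**Lemma B.2.** *There is a random variable $Z$ with $\|Z\|_2\le5\sqrt{K\lambda}$ such that $\|YX\|_F\le Z$ simultaneously for all $K\times K$ matrices $X$ satisfying (5).*

*Proof.* Let $W=\hat Y_1-Y=\Xi_1U$, and let $\Pi$ be the projection onto the column space of $Y$. Since $\hat Y_1^\top Y=\Gamma H$, every matrix or vector $X$ satisfies
$$\|YX\|_F^2=\langle\Gamma X,HX\rangle-\langle\Pi WX,YX\rangle.$$
Moreover, $\|\Gamma X\|_F^2=\|\hat Y_1X\|_F^2+\tau^2\|X\|_F^2$. Cauchy–Schwarz now gives
$$\|YX\|_F^2\le\big(\|YX\|_F+\|WX\|_F+\tau\|X\|_F\big)\|HX\|_F+\|\Pi WX\|_F\|YX\|_F.\tag{6}$$
Put
$$u=\sqrt K\eta+\|F\|_F,\qquad d=\|\Pi W\|_F,\qquad t=\|W\|_F+\sqrt K\tau.$$
Under (5) we have $\|HX\|_F\le u$. So $y=\|YX\|_F$ satisfies $y^2\le y(u+d)+tu$, which implies
$$y\le Z:=u+d+\sqrt{tu}.$$
By Lemma B.1, $\|u\|_2\le2\sqrt K\eta$, $\|d\|_2\le K\nu\le\sqrt K\eta$ and $\|t\|_2\le2\sqrt K\tau$. Hence $\|Z\|_2\le3\sqrt K\eta+2\sqrt{K\tau\eta}\le5\sqrt{K\lambda}$. ∎

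In particular, $\|YX_0\|_F\le Z$ and $\|YR\|_F\le Z/\eta$.

**Step 1: Error decomposition.** Write $N=YL^\top+\Delta$ for deterministic matrices $L$ and $\Delta$. If $\varepsilon=0$, take $L$ from Proposition 3.2 and $\Delta=0$. The general choice is made in Step 4. Expanding the estimator and using Proposition 3.2 gives
$$\hat V-V(\pi)=T_1+T_2+T_3+T_4,$$
where
$$\begin{aligned}T_1&=\operatorname{tr}\big(L^\top Y(RH-I)\big),&T_2&=\operatorname{tr}(RQ^\top\Delta Y)-\operatorname{tr}\Delta,\\ T_3&=\operatorname{tr}\big((U^\top+RQ^\top N)\Xi_3U\big),&T_4&=\operatorname{tr}\big(RQ^\top\Xi_4(I-P)\hat Y_3\big).\end{aligned}$$

**Step 2: Bias.** Since $RH-I=X_0-RF$,
$$|T_1|\le\|L\|\big(\sqrt K\|YX_0\|_F+\|F\|_F\|YR\|_F\big)\le\|L\|\,Z\,\big(\sqrt K+\|F\|_F/\eta\big).$$
By Cauchy–Schwarz, $\mathbb E|T_1|\le10\|L\|K\sqrt\lambda$.

**Step 3: Noise.** Condition on folds 1 and 2. Apply Lemma B.1 to fold 3 for $T_3$. For $T_4$, apply it to fold 4 and then to fold 3. This gives
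$$\mathbb E[T_3^2\mid1,2]\le\nu^2\|U^\top+RQ^\top N\|_F^2,\qquad \mathbb E[T_4^2\mid1,2]\le\nu^2\big(\|YR\|_F^2+\tau^2\|R\|_F^2\big).\tag{7}$$
We have $RQ^\top N=RHL^\top+RQ^\top\Delta$. Also $\|RH\|_F\le\sqrt K+\|F\|_F/\eta$ and $\|R\|\le1/\eta$. Therefore
$$\mathbb E|T_3|\le\sqrt K\nu+2\|L\|\sqrt\lambda+\|\Delta\|_F,\qquad \mathbb E|T_4|\le6\sqrt K\nu\tau/\eta.$$
Together with Step 2, this yields
$$\mathbb E|\hat V-V(\pi)|\le12\|L\|K\sqrt\lambda+7\sqrt K\nu\tau/\eta+\|\Delta\|_F+\mathbb E|T_2|.\tag{8}$$

**Step 4: Misspecification.** The argument of Appendix B.1, applied to $q_0$, gives a matrix $L_0$ with $\|L_0\|\le\gamma$ and $M[q_0](I-P)=M[q_0]UL_0^\top$. Let $M'=M[q-q_0]$. Then
$$\Delta_0:=N-YL_0^\top=M'(I-P)-M'UL_0^\top.$$
By (4),
$$d_0:=\|\Delta_0\|_F\le(1+\gamma)\sqrt\kappa\,\varepsilon,\qquad|\operatorname{tr}\Delta_0|\le\varepsilon+(1+\gamma)\sqrt{K\kappa}\,\varepsilon.$$
We move part of $\Delta_0$ into $L$ by ridge regression. Set
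$$L_1^\top=Y^\top(YY^\top+\lambda I)^{-1}\Delta_0,\qquad L=L_0+L_1,\qquad\Delta=\lambda(YY^\top+\lambda I)^{-1}\Delta_0.$$
Then $N=YL^\top+\Delta$. The singular value decomposition of $Y$, which has rank at most $K$, gives
$$\|L\|\le\gamma+\frac{d_0}{2\sqrt\lambda},\quad\|\Delta\|_F\le d_0,\quad\|Y^\top\Delta\|_F\le\frac{\sqrt\lambda\,d_0}2,\quad|\operatorname{tr}\Delta|\le|\operatorname{tr}\Delta_0|+\sqrt Kd_0.$$

Next, $Q^\top\Delta=\Gamma^{-1}(Y^\top\Delta+W^\top\Delta)$ and $\|\Gamma^{-1}\|\le1/\tau$. Lemma B.1 gives $\mathbb E\|W^\top\Delta\|_F^2\le K\nu^2d_0^2\le\lambda d_0^2$. Hence
$$\mathbb E|\operatorname{tr}(RQ^\top\Delta Y)|\le\mathbb E\big[\|Q^\top\Delta\|_F\|YR\|_F\big]\le\frac{3\sqrt\lambda\,d_0}{2\tau}\cdot\frac{5\sqrt{K\lambda}}\eta=\frac{15}2\sqrt Kd_0.$$
Substituting into (8),
$$\mathbb E|\hat V-V(\pi)|\lesssim\gamma K\sqrt{\tau\eta}+\sqrt K\nu\tau/\eta+(1+\gamma)K\sqrt\kappa\,\varepsilon.$$

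**Step 5: The median.** Let $b=\mathbb E|\hat V-V(\pi)|$. The median errs by more than $s$ only if at least three of the five independent blocks do. By Markov's inequality, this has probability at most $10(b/s)^3$. Therefore
$$\mathrm{MSE}(\hat V_{\rm IMIPS})\le\int_0^\infty2s\min\{1,10(b/s)^3\}\,ds\le14b^2,$$
which proves (2).

**Step 6: The threshold.** The condition $\eta_*\ge\sqrt K\nu$ is equivalent to $\tau^2\ge\nu^2\max\{K,\gamma^4K^5\}$, which is the assumption on $S$. If $\eta_*=\tau$, then $\gamma^2K\tau^2\le\nu^2$, and the first two terms of (2) sum to at most $2K\nu^2$. Otherwise both equal $\gamma^{4/3}K^{5/3}\nu^{2/3}\tau^{4/3}$. Since $n_0\ge n/40$, (3) follows. ∎

### B.3 Proof of Theorem 3.4

We keep the notation of Appendix B.2, with $\Delta=0$. By Lemma B.1 and Markov's inequality, with probability at least $0.97$,
$$\|F\|_F\le10K\nu\le\eta,\qquad\|\Pi W\|_F\le10K\nu\le\eta,\qquad\|W\|_F\le10\sqrt K\tau.$$
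We work on this event. Put $\xi=22\sqrt K(1+\tau/\sigma)$. The assumptions $\sigma^2\ge10^4K\tau\eta$ and $\eta\le\tau$ imply $\sigma>2\xi\eta$.

Let $z$ be orthogonal to the kernel of $Y$, so that $\|z\|\le\|Yz\|/\sigma$. By (6),
$$\|Yz\|^2\le\big(1+11\sqrt K\tau/\sigma\big)\|Yz\|\|Hz\|+\tfrac12\|Yz\|^2.$$
Thus $\|Yz\|\le\xi\|Hz\|$. This extends to all $z$, because $H=Q^\top Y$ vanishes on the kernel of $Y$.

So $H$ has the same rank as $Y$, and its nonzero singular values are at least $\sigma/\xi>2\eta$. By Weyl's inequality, the threshold keeps exactly $\operatorname{rank}Y$ singular values of $\hat H$, each at least $\sigma/(2\xi)$. By the Eckart–Young theorem, the discarded part satisfies $\|\hat HX_0\|_F\le\|F\|_F$. It follows that
$$\|R\|\le2\xi/\sigma,\qquad\|RH\|\le2,\qquad\|YR\|\le\xi\|HR\|\le2\xi,\qquad\|YX_0\|_F\le\xi\|HX_0\|_F\le2\xi\|F\|_F.$$
Therefore
$$|T_1|\le4\gamma\sqrt K\,\xi\|F\|_F\lesssim\gamma K^2\nu(1+\tau/\sigma).$$
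By (7), the conditional $L^2$ norm of $T_3+T_4$ is $\lesssim\sqrt K\nu(1+\gamma+\xi+\xi\tau/\sigma)$. By Chebyshev's inequality, each block satisfies the claimed bound with probability at least $0.95$. The median then fails with probability at most $10(0.05)^3<0.01$. ∎

### B.4 Proof of Theorem 4.1

**Part (a).** The constant $1/2$ has MSE at most $1/4$. This suffices for $n<20$, where $\Psi\ge1/20$.

IPS is unbiased, and its variance is at most $\Lambda S/n$ by (1). The calculation in Lemma B.1 shows that MIPS has variance at most $\Lambda\kappa K/n$. By Proposition 3.2 and (4), its squared bias is
$$\operatorname{tr}(L^\top Y)^2\le\gamma^2K\|Y\|_F^2\le\gamma^2\kappa K.$$
Theorem 3.3 supplies the remaining term of $\Psi$ when $S\ge\kappa\max\{K,\gamma^4K^5\}$. Otherwise that term exceeds $\Lambda S/n$ and is not needed.

**Part (b).** We use Le Cam's bound in the following form. Suppose that two priors are supported on the model, and that $V(\pi)$ is constant under each, with values differing by $\theta$. If the two laws of the data are at total variation distance $\mathrm{TV}$, the minimax MSE is at least $\theta^2(1-\mathrm{TV})/8$. We also use $\mathrm{KL}(\mathrm{Ber}(\frac12+s)\,\|\,\mathrm{Ber}(\frac12))\le4s^2$. Below, $c>0$ is a sufficiently small universal constant.

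**Step 1: The design.** Let
$$k=\lfloor(K-1)/2\rfloor\ge K/4,\qquad J=k\lfloor S/(\kappa k)\rfloor\ge\max\{k,S/(2\kappa)\},\qquad m=n/\Lambda.$$
The action set has three parts.

- $\mathcal A_0$ has $J$ actions, each of $\mu$-mass $1/(\kappa J)$, divided into $k$ equal categories.
- $\mathcal A_1$ has total mass $(1-1/\kappa)/2\ge1/3$, divided into $k$ categories of equal mass.
- $\mathcal A_2$ has the same total mass as $\mathcal A_1$ and forms the remaining one or two categories.

The embedding encodes these $K$ categories. The context is uniform on $\mathcal A_0$, and $\pi(a|x)=\mathbb 1\{a=x\}$. The logging policy draws from $\mu$ with probability $1/\Lambda$ and otherwise plays a fixed action in $\mathcal A_2$. Then (1) holds. If $\kappa=3$, $\Lambda=1$ and each part has $J$ actions, logging can be taken uniform.

**Step 2: The term $\Lambda\kappa K/n$.** Compare $q\equiv1/2$ with the function that adds $\theta$ whenever $a$ is in the same category as $x$. Neither has a direct effect, and their values differ by $\theta$. The KL divergence between the data laws is at most $4m\theta^2/(\kappa k)$. Taking $\theta^2=c\min\{1,\kappa k/m\}$ and using Pinsker's inequality gives the lower bound
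$$\gtrsim\min\{1,\Lambda\kappa K/n\}.\tag{9}$$
This completes the proof if $\gamma=0$, so assume $\gamma>0$.

**Step 3: The priors.** Let $G$ be a $J\times k$ matrix of independent uniform signs, with rows $g_a$ for $a\in\mathcal A_0$. For $0\le\theta,\delta\le1/4$, define
$$q_{G,\theta}(x,a)=\frac12+\begin{cases}\theta\,\langle g_x,g_a\rangle/k,&a\in\mathcal A_0,\\ \delta\,g_{x,l},&a\text{ in category }l\text{ of }\mathcal A_1,\\ 0,&a\in\mathcal A_2.\end{cases}$$
Its value is exactly $1/2+\theta$. The null prior uses $q_{G,0}$, which has no direct effect. The alternative uses $q_{G,\theta}$ with the same $\delta$.

There is a universal constant $C_0$ such that $\|G\|\le C_0\sqrt J$ with probability at least $0.99$, since $k\le J$ (Vershynin, 2018, Theorem 4.4.5). We check Assumption 3.1 on this event.

Given $h$, put $y=\mathbb E_x[h(x)g_x]$ and $b=\mathbb E_x[h(x)]/2$. The profile $q_h$ equals $b+\theta(Gy)_a/k$ on $\mathcal A_0$, equals $b+\delta y_l$ on category $l$ of $\mathcal A_1$, and equals $b$ on $\mathcal A_2$. Therefore
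$$\|(I-P)q_h\|_{L^2(\mu)}^2\le\frac{\theta^2\|Gy\|^2}{k^2\kappa J}\le\frac{C_0^2\theta^2\|y\|^2}{k^2\kappa}.$$
Using $\delta^2y_l^2\le2b^2+2(b+\delta y_l)^2$, we also get
$$\|Pq_h\|_{L^2(\mu)}^2\ge\frac13\Big(b^2+\frac1k\sum_l(b+\delta y_l)^2\Big)\ge\frac{\delta^2\|y\|^2}{6k}.$$
So Assumption 3.1 holds if
$$\delta^2=\frac{6C_0^2\theta^2}{\gamma^2\kappa k}.\tag{10}$$
We take this $\delta$, together with
$$\theta^2=c\min\Big\{1,\ \gamma^2\kappa k,\ \frac{\kappa J}m,\ \frac{\kappa(\gamma^4k^5J^2)^{1/3}}m\Big\}.\tag{11}$$
For small $c$, both $\theta$ and $\delta$ are at most $1/4$.

**Step 4: A conditional second moment.** For now, leave $G$ unrestricted and let the sample size be Poisson with mean $n$. Let $\mathcal D_j$ denote the observations with action in $\mathcal A_j$. The part $\mathcal D_2$ is uninformative and independent of the rest.

The pair $(G,\mathcal D_1)$ has the same law under both priors. Under the null, $\mathcal D_0$ is independent of this pair and its rewards are fair coins. Given $G$, the likelihood ratio of $\mathcal D_0$ under the alternative is
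$$\ell_G=\prod_{i\in\mathcal D_0}\Big(1+2\theta(2r_i-1)\langle g_{x_i},g_{a_i}\rangle/k\Big).$$
The likelihood ratio of the two mixtures is thus the average of $\ell_G$ over the posterior of $G$ given $\mathcal D_1$.

Let $G$ and $G'$ be conditionally independent draws from this posterior. Each pair $(x,a)\in\mathcal A_0^2$ is observed a Poisson number of times with mean $m/(\kappa J^2)$. Averaging $\ell_G\ell_{G'}$ over $\mathcal D_0$ under the null gives
$$1+\chi^2=\mathbb E\exp\Big(\frac{4m\theta^2}{\kappa J^2k^2}\sum_{x,a}\langle g_x,g_a\rangle\langle g'_x,g'_a\rangle\Big)=\mathbb E\exp\Big(s\Big\|\sum_x\zeta_x\Big\|_F^2\Big),\tag{12}$$
where $s=4m\theta^2/(\kappa J^2)$ and $\zeta_x=g_x(g'_x)^\top/k$.

The sign $g_{x,l}$ affects only the observations in $\mathcal D_1$ with context $x$ and category $l$. These observations form independent Poisson samples, each of mean size at most $m/(2Jk)$. Consequently the pairs $(g_{x,l},g'_{x,l})$ are i.i.d. over $(x,l)$. The matrices $\zeta_x$ are therefore i.i.d., with
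$$\|\zeta_x\|_F=1,\qquad\mathbb E\zeta_x=\frac\omega kI,\qquad\omega:=\mathbb E\big(\mathbb E[g_{x,l}\mid\mathcal D_1]\big)^2.$$
By Pinsker's inequality, $\omega/2$ is at most the mutual information between $g_{x,l}$ and its observations. This information is at most their average KL divergence from fair coins, which is at most $4\delta^2m/(2Jk)$. Hence
$$\omega\le4m\delta^2/(Jk).\tag{13}$$

Let $\phi=\|\sum_x(\zeta_x-\mathbb E\zeta_x)\|_F$. Then $\mathbb E\phi\le\sqrt J$, and changing one $\zeta_x$ changes $\phi$ by at most 2. By McDiarmid's inequality, $T=(\phi-\sqrt J)_+^2/(2J)$ satisfies $\Pr(T>t)\le e^{-t}$ for all $t>0$. Since
$$\Big\|\sum_x\zeta_x\Big\|_F^2\le3\big(J^2\omega^2/k+J+2JT\big),$$
equation (12) gives, whenever $6sJ<1$,
$$1+\chi^2\le\frac{\exp(3sJ^2\omega^2/k+3sJ)}{1-6sJ}.$$
By (10), (11) and (13),
$$sJ=\frac{4m\theta^2}{\kappa J}\le4c,\qquad\frac{sJ^2\omega^2}k\le\frac{64m^3\theta^2\delta^4}{\kappa J^2k^3}=\frac{2304\,C_0^4\,m^3\theta^6}{\gamma^4\kappa^3J^2k^5}\le2304\,C_0^4c^3.$$
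For small $c$ we obtain $\chi^2\le0.04$, so the total variation distance is at most $0.1$.

**Step 5: Conclusion.** Total variation is nondecreasing in the sample size, and a Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. With exactly $n$ observations, the distance is therefore at most $0.2$.

Conditioning the alternative prior on $\|G\|\le C_0\sqrt J$ adds at most $0.01$. Both priors then satisfy Assumption 3.1, and the minimax MSE is $\gtrsim\theta^2$. Since $k\asymp K$ and $\kappa J\asymp S$, the sum of (9) and (11) is $\gtrsim\Psi$. ∎

### B.5 Proof of Proposition 4.2

Use the design above. By (9), it suffices to prove the lower bound $\min\{1,\gamma^2\kappa K,\Lambda S/n\}$, and we may assume $\gamma>0$. Take $\theta^2=c\min\{1,\gamma^2\kappa k,\kappa J/m\}$, and take $\delta$ as in (10).

Draw $G$ conditionally on $\|G\|\le C_0\sqrt J$, so that every $q_{G,\theta}$ satisfies Assumption 3.1. This law is invariant under changing the sign of any one row. The average of $q_{G,\theta}$ is therefore
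$$\bar q(x,a)=\tfrac12+\theta\,\mathbb 1\{a=x\}.$$
For Bernoulli rewards, a linear estimator has MSE
$$\mathbb E\Big(w_0+\sum_iw_iq(x_i,a_i)-V(\pi)\Big)^2+\mathbb E\sum_iw_i^2\,q(x_i,a_i)\big(1-q(x_i,a_i)\big).$$
The law of the contexts, actions and weights does not depend on $q$, so the first term is convex in $q$. The second varies by a factor of at most $4/3$ over functions with values in $[1/4,3/4]$. Hence the MSE at $\bar q$ is at most $4/3$ times the worst-case MSE under Assumption 3.1.

The constant function $1/2$ also satisfies the assumption. Its value differs from that of $\bar q$ by $\theta$, and the KL divergence between the two data laws is at most $4m\theta^2/(\kappa J)\le4c$. Le Cam's bound shows that the worst-case MSE is $\gtrsim\theta^2$. ∎

Finally, we verify the claim about contrasts in Section 4. Let $h\ge0$ and $b=\mathbb E_x[h(x)]/2$. The profile of $\bar q$ equals $b+\theta h(a)/J$ on $\mathcal A_0$ and $b$ elsewhere. Its direct part has norm at most $2\theta b/\sqrt{\kappa J}$, and its mediated part has norm at least $b$. For $\theta\le1/4$, the ratio is at most $S^{-1/2}$. The last two-point argument, now with $\theta^2=c\min\{1,\kappa J/m\}$, gives the lower bound $\gtrsim\min\{1,\Lambda S/n\}$ for all estimators.
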